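# A Complete Set of Equivariance Identities for Learning Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariance of a neural network under parameter transformations constrains the derivatives of its loss. Yang and Ziyin (2025) derived necessary conditions of this kind for the gradient and the Hessian. We give conditions that are necessary and sufficient, at every order. The known identities are incomplete even after they are extended to all orders, because non-closed orbits, such as those of dead neurons, carry an additional family of *limit identities*. For smooth models with a real reductive group of equivariances, continuous or discrete, we prove that this family completes the list at every parameter: each solution of the resulting finite linear system is the Taylor polynomial of a globally defined equivariant model. For scaling equivariances we also solve the problem for continuous models that are smooth only near the parameter in question, a class that includes ReLU networks. The answer is then different and is given by a linear program. Applications include optimal sharpness bounds, flat directions transverse to the symmetry orbit, and constraints from discrete symmetries away from their fixed points.

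## 1. Introduction

Parameter symmetries explain many features of learning dynamics. Continuous symmetries produce conservation laws and flat directions (Kunin et al., 2021; Zhao et al., 2023; Josz, 2025), and discrete symmetries organize the Hessian on their fixed-point sets (Ziyin, 2024). Yang and Ziyin (2025) derive such results from the single relation $f(H(\theta,\lambda))=G(f(\theta),\lambda)$. Their Theorem 1 gives one gradient identity and two Hessian identities, and their Theorem 2 gives analogues at fixed points of discrete symmetries. These conditions are necessary. They leave open what else equivariance forces, and hence whether the bounds derived from them can be improved.

Several lines of work approach this question. Nguyen and Montúfar (2026) and Zhao et al. (2026) show that the first-order identity, imposed at *all* parameters, is equivalent to invariance under a connected group. This does not say which derivatives can occur at *one* parameter. Marcotte et al. (2023) count conservation laws under a constant-rank assumption. Lindsey and Menon (2025) and Leroy et al. (2026) apply geometric invariant theory to balancedness, and the latter relate dead neurons to non-closed orbits. In invariant theory, the compact case is well understood (Schwarz, 1975; Herbig and Pflaum, 2018). For reductive groups, Luna (1976) describes the smooth functions that are constant on the level sets of the polynomial invariants, and Panyushev (2002) studies the values of polynomial equivariant maps at a point.

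In this work we determine exactly which Taylor polynomials an equivariant model can have at a given parameter. Theorem 1 extends the identities of Yang and Ziyin to all orders under their hypotheses, with a local converse at regular points. It uses classical prolongation and the Frobenius theorem (Olver, 1993). Theorem 2 gives the limit identities, which do not follow from equivariance near the orbit.

The main results are Theorems 3 and 4. Theorem 3 proves completeness at every point and every order for real reductive groups, with no rank, genericity or algebraicity assumption. It covers rescaling, reparameterization, homogeneity, last-layer transformations, permutations and reflections. Theorem 4 proves completeness for nonsmooth models with scaling equivariances. At closed orbits our argument follows the slice method of Luna (1975) and Heinzner and Schwarz (2007). To our knowledge, the characterization at non-closed orbits and the nonsmooth characterization are new.

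**Organization.** Section 2 fixes notation, and Section 3 states the theorems. Sections 4, 5 and 6 give consequences for gradients, Hessians and discrete symmetries. Section 7 discusses the scope of the results. The proofs are in Appendix A.

## 2. Preliminaries: Jets and Reductive Groups

Smooth means $C^\infty$. We write $D^kf(\theta)[v_1,\dots,v_k]$ for the $k$-th derivative, and $v^j$ for $j$ copies of an argument $v$. The **$k$-jet** $j^k_\theta f$ is the Taylor polynomial of $f$ of order $k$ at $\theta$, regarded as a polynomial map on the whole space.

Let $\Gamma$ be a closed subgroup of the general linear group of a Euclidean space, with Lie algebra $\mathfrak g$. Let $K$ be the group of its orthogonal elements and $\mathfrak p$ the space of symmetric elements of $\mathfrak g$. We call $\Gamma$ **reductive** if $\Gamma=K\exp\mathfrak p$. Such a group is closed under transposition and has finitely many components. We use two facts from Böhm and Lafuente (2017, Theorem 1.1(ii) and Corollary A.2). For algebraic actions, the first is due to Richardson and Slodowy (1990).

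- **(F1)** If the orbit $\Gamma x$ is not closed, there is $Z\in\mathfrak p$ such that $e^{-tZ}x$ converges, as $t\to\infty$, to a point whose orbit is closed.
- **(F2)** $\Gamma=K\exp(\mathfrak t)K$ for an abelian subalgebra $\mathfrak t\subseteq\mathfrak p$.

Our groups act block-diagonally on parameters and outputs, $\mathbb R^d\oplus\mathbb R^c$, so elements of $\mathfrak g$ are pairs of matrices $(A,B)$. A map $f:\mathbb R^d\to\mathbb R^c$ is **$\Gamma$-equivariant** if $f(\gamma x)=\gamma f(x)$ for all $\gamma$ and $x$. The stabilizer of $\theta\in\mathbb R^d$ is denoted by $\Gamma_\theta$.

**Example.** Compact orthogonal groups are reductive. So are the neuron rescalings $(u,a)\mapsto(e^tu,e^{-t}a)$, with or without permutations of neurons. By polar decomposition, so are the reparameterizations $(U,V)\mapsto(UP^{-1},PV)$ and the invertible last-layer transformations. The rescaling orbit of $(u,0)$ with $u\ne0$ is not closed.

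## 3. Main Results: A Complete Set of Identities

We consider a model $f:\mathbb R^d\to\mathbb R^c$, a smooth loss $\ell:\mathbb R^c\to\mathbb R$, and the objective $L=\ell\circ f$. By the chain rule $j^k_\theta f$ determines $j^k_\theta L$, so a description of the possible jets of $f$ also describes those of $L$.

### 3.1 Continuous Equivariance at Every Order

Let $H:\mathbb R^d\times\mathbb R^p\to\mathbb R^d$ and $G:\mathbb R^c\times\mathbb R^p\to\mathbb R^c$ be smooth, and consider the relation
$$f(H(x,\lambda))=G(f(x),\lambda).\tag{1}$$
No linearity or group structure is assumed in this subsection.

**Definition 1 (Characteristic algebra).** Let $U\ni\theta$, $U'\ni y$ and $\Lambda\subseteq\mathbb R^p$ be open sets such that $D_xH$ is invertible on $U\times\Lambda$ and $D_yG$ is invertible on $U'\times\Lambda$. The **characteristic algebra** $\mathfrak z$ is the Lie algebra generated, under componentwise brackets, by the pairs of vector fields
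$$X=(D_xH)^{-1}D_\lambda H\,e,\qquad Y=(D_yG)^{-1}D_\lambda G\,e\qquad(\lambda\in\Lambda,\ e\in\mathbb R^p).$$

Such sets exist around every good position in the sense of Yang and Ziyin, and the generators are their characteristic directions and outputs.

**Theorem 1 (Differential identities).**

1. **(All orders.)** Let $f$ be smooth and satisfy (1), with $f(\theta)=y$. For every $k$, the jet $P=j^k_\theta f$ satisfies
$$DP(x)X(x)-Y(P(x))=O(|x-\theta|^k)\quad\text{for all }(X,Y)\in\mathfrak z.\tag{I}$$
For every $(X,Y)\in\mathfrak z$, $n\ge0$ and $v\in\mathbb R^d$, the objective satisfies
$$\sum_{j=0}^n\binom nj D^{n-j+1}L(\theta)\big[D^jX(\theta)[v^j],v^{n-j}\big]=D^n\big((D\ell\,Y)\circ f\big)(\theta)[v^n].\tag{2}$$
2. **(Local converse.)** Suppose that $0\in\Lambda$ and that $H(\cdot,0)$ and $G(\cdot,0)$ are identity maps. Suppose also that the spaces $\{(X(x),Y(y'))\}$ and $\{X(x)\}$, with $(X,Y)$ ranging over $\mathfrak z$, have the same constant dimension for $(x,y')$ near $(\theta,y)$. Then every polynomial $P$ of degree at most $k$ that satisfies (I) and $P(\theta)=y$ is the $k$-jet of a smooth map satisfying (1) near $(\theta,0)$.

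The cases $n=0$ and $n=1$ of (2), applied to generators, are identities (i) and (ii) of Yang and Ziyin. Their (iii) is the case $n=1$ at $v=X(\theta)$, added to the $\lambda$-derivative of the case $n=0$.

The converse is only local. Consider the rescaling $(u_1,u_2,a)\mapsto(e^tu_1,e^tu_2,e^{-t}a)$ at $\theta=(1,0,0)$, where the stabilizer is trivial. The function $u_2/u_1$ is invariant on a neighborhood of the whole orbit, so it satisfies (I) at every order. Yet no continuous invariant function on $\mathbb R^3$ has its gradient at $\theta$, as the next theorem shows.

### 3.2 Limit Identities

**Definition 2 (Contraction).** A pair $(A,B)$ of symmetric matrices is a **contraction at $\theta$** if $\bar\theta=\lim_{t\to\infty}e^{-tA}\theta$ exists. Let $E$ be the set of positive eigenvalues of $A$ in whose eigenspaces $\theta$ has a nonzero component. If $\bar\theta\ne\theta$, put $\alpha=\min E$, $\beta=\max\{0,-\lambda_{\min}(A)\}$, and
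$$m(k)=\max\left\{0,\left\lfloor\frac{k(\alpha+\beta)+\lambda_{\max}(B)}{\alpha}\right\rfloor\right\}.$$

**Theorem 2 (Limit identities).** Let $(A,B)$ be a contraction at $\theta$, and suppose $f(e^{tA}x)=e^{tB}f(x)$ for all $t$ and $x$. Let $Av_i=a_iv_i$ and $B\xi=b\xi$, and put $T=\langle\xi,D^kf(\theta)[v_1,\dots,v_k]\rangle$.

1. **(Smooth models.)** If $f$ is smooth and $\bar\theta\ne\theta$, then
$$j^k_\theta f=j^k_\theta\big(j^{m(k)}_{\bar\theta}f\big).\tag{II}$$
In particular, $T=0$ unless $b-\sum_ia_i$ is a nonnegative integer combination of elements of $E$.
2. **(Nonsmooth models.)** If $f$ is continuous, and smooth near $\theta$, then
$$T=0\quad\text{if }\sum_i\min(a_i,0)>b,\quad\text{or if }\sum_i\min(a_i,0)=b\text{ and some }a_i>0.\tag{II$'$}$$

Identity (II) refines the classical fact that a smooth function that is homogeneous for positive weights is a polynomial. For the rescaling of one neuron it gives $m(k)=2k$, so the gradient at $\theta$ is determined by the 2-jet at $\bar\theta$.

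The order $m(k)$ cannot be lowered in general. Take integers $k,\beta\ge1$ and $b\ge0$, and let $A=\mathrm{diag}(1,-\beta)$, $B=b$ and $\theta=(1,0)$. The equivariant monomial $x_1^{k\beta+b}x_2^k$ has degree exactly $m(k)$, and its $k$-jet at $\theta$ is nonzero.

### 3.3 Completeness for Smooth Models

Let $\Gamma$ be a reductive group acting on parameters and outputs. It may be finite, connected, or neither.

**Definition 3 (Attainable and formal jets).** The space $\mathcal A^k(\theta)$ of **attainable jets** consists of the $k$-jets at $\theta$ of smooth $\Gamma$-equivariant maps defined on all of $\mathbb R^d$. The space $\mathcal F^k(\theta)$ of **formal jets** consists of the polynomials $P$ of degree at most $k$ that satisfy (I) for the fields $(Ax,By)$ with $(A,B)\in\mathfrak g$, together with
$$P(\gamma x)=\gamma P(x)\quad\text{for all }\gamma\in\Gamma_\theta.\tag{III}$$

Condition (III) is the fixed-point identity of Yang and Ziyin for linear transformations, at every order and with an arbitrary output action. The space $\mathcal F^k(\theta)$ is cut out by finitely many linear equations.

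**Theorem 3 (Completeness).** Let $\Gamma$ be reductive, $\theta\in\mathbb R^d$ and $k\ge0$.

1. **(Closed orbits.)** If $\Gamma\theta$ is closed, then $\mathcal A^k(\theta)=\mathcal F^k(\theta)$.
2. **(Non-closed orbits.)** Otherwise $\mathfrak p$ contains a contraction at $\theta$ whose limit $\bar\theta$ has a closed orbit. For any such contraction,
$$\mathcal A^k(\theta)=\big\{j^k_\theta P:\ P\in\mathcal F^{m(k)}(\bar\theta)\big\}.$$
3. **(Nonlinear parameter spaces.)** Let $\mathcal M\ni\theta$ be a closed invariant embedded submanifold of $\mathbb R^d$. The $k$-jets at $\theta$ of smooth equivariant maps $\mathcal M\to\mathbb R^c$ are exactly the $k$-jets of the restrictions $P|_{\mathcal M}$ with $P\in\mathcal A^k(\theta)$.

Consequently, every constraint that $\Gamma$-equivariance imposes on a finite jet at a point follows from (I), (II) and (III). This includes inequalities and nonlinear relations. Part 3 extends the result to every nonlinear parameter action that embeds equivariantly, as a closed submanifold, in a reductive linear one.

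The attainable jets cannot in general be read off from polynomial invariants. For $A=\mathrm{diag}(1,-\sqrt2)$ all invariant polynomials are constant, but part 1 gives smooth invariants with nonzero gradient at $(1,1)$.

### 3.4 Completeness for Nonsmooth Models

A ReLU network may be smooth near $\theta$ and nonsmooth at $\bar\theta$, and then (II) can fail. We now treat such models under the scaling equivariance
$$f\big(e^{\langle w_1,\lambda\rangle}x_1,\dots,e^{\langle w_d,\lambda\rangle}x_d\big)=e^{\langle w_0,\lambda\rangle}f(x)\qquad(x\in\mathbb R^d,\ \lambda\in\mathbb R^p),\tag{3}$$
where $w_0,\dots,w_d\in\mathbb R^p$ are arbitrary. This includes all neuron rescalings together with homogeneity. We take $c=1$, since diagonally scaled outputs can be treated separately. Condition (I) becomes $\mathcal L_\lambda P=O(|x-\theta|^k)$ for all $\lambda$, where
$$\mathcal L_\lambda=\sum_{i=1}^d\langle w_i,\lambda\rangle x_i\partial_i-\langle w_0,\lambda\rangle.$$

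**Definition 4 (Allowed multi-index).** Let $\Sigma=\{i:\theta_i\neq0\}$. For $\mu\in\mathbb Z_{\ge0}^d$, put
$$\Pi_\mu=\Big\{\rho\in\mathbb R^d_{\ge0}:\ \sum_i\rho_iw_i=w_0,\ \ \rho_i\le\mu_i\text{ for }i\notin\Sigma\Big\},\qquad\mathcal C_\mu=\bigcup_{\rho\in\Pi_\mu}\operatorname{supp}\rho.$$
We call $\mu$ **allowed** if

- (a) $\Pi_\mu\ne\emptyset$;
- (b) $\operatorname{supp}\mu\subseteq\mathcal C_\mu$;
- (c) $w_0-\sum_i\mu_iw_i\in\operatorname{span}\{w_i:i\in\Sigma\cap\mathcal C_\mu\}$.

**Theorem 4 (Nonsmooth completeness).** Let $\theta\in\mathbb R^d$, and let $P$ be a polynomial of degree at most $k$. The following are equivalent.

1. $P=j^k_\theta f$ for a continuous $f:\mathbb R^d\to\mathbb R$ that satisfies (3) and is smooth near $\theta$.
2. $P$ satisfies (I), and $\partial^\mu P(\theta)=0$ whenever $\mu$ is not allowed.

## 4. First-Order Consequences: Dead Paths and Forced Critical Points

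### 4.1 Rescaling Symmetry

Consider a network on a directed acyclic graph with one parameter per edge. The sources are inputs, the sinks are outputs, and every other node is a hidden neuron with its own rescaling symmetry. Call an edge **live** at $\theta$ if it lies on an input-output path whose other edges all have nonzero weight.

**Corollary 1.** A vector $g$ is the gradient at $\theta$ of a continuous rescaling-invariant function that is smooth near $\theta$ if and only if $g$ is supported on live edges and, at every hidden neuron $v$,
$$\sum_{e\text{ into }v}\theta_eg_e=\sum_{e\text{ out of }v}\theta_eg_e.$$

The displayed equations are the usual conservation laws. The support condition is familiar from backpropagation in ReLU networks. The corollary shows that symmetry alone forces both conditions, and forces nothing else.

### 4.2 Critical Points Forced by Symmetry

For a compact group, whether a point is critical for every invariant function is decided by the action of its stabilizer on the normal space (Michel, 1971). For noncompact groups the answer can be arithmetic, even when the stabilizer is trivial.

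**Corollary 2.** Let $a_1,\dots,a_n,s$ be positive integers, $A=\mathrm{diag}(a_1,\dots,a_n,-s)$ and $\theta=(1,\dots,1,0)$. Then $\theta$ is critical for every smooth $e^{tA}$-invariant function if and only if $s$ is not a nonnegative integer combination of the $a_i$.

Deciding whether such a combination exists is NP-complete for integers written in binary (Lueker, 1975). Recognizing forced critical points of smooth models is therefore coNP-hard. In contrast, for rational weights, Definition 4 can be checked in polynomial time by linear programming.

## 5. Second-Order Consequences: Sharpness and Degeneracy

### 5.1 Homogeneity

Completeness makes it possible to prove that a curvature bound is optimal. Let $c=1$, and let $f$ be continuous, positively homogeneous of degree $q>0$, and smooth near $\theta\ne0$. Put $y=f(\theta)$ and $g=\nabla L(\theta)$. Assume $\ell'(y)\ne0$, and let $\kappa=qy\,\ell''(y)/\ell'(y)+q-1$.

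**Corollary 3.** As $f$ ranges over such models with a given value and gradient at $\theta$, the Hessian $M=\nabla^2L(\theta)$ ranges over all symmetric matrices with $M\theta=\kappa g$. Its operator norm satisfies
$$\|M\|\ge|\kappa|\,|g|/|\theta|.$$
If $M\succeq0$ and $\kappa\langle g,\theta\rangle>0$, then
$$\lambda_{\max}(M)\ge\kappa|g|^2/\langle g,\theta\rangle.$$
Both bounds are attained.

Yang and Ziyin obtain $M\theta=\kappa g$ and the bound $\lambda_{\max}(M)\ge\kappa\langle g,\theta\rangle/|\theta|^2$. For positive semidefinite Hessians, the optimal bound exceeds theirs by the factor $1/\cos^2\angle(g,\theta)$.

### 5.2 Symmetry: Degeneracy Transverse to the Orbit

Let $(A,0)$ be a contraction at $\theta$. Write $V_+,V_0,V_-$ for the sums of the eigenspaces of $A$ with positive, zero and negative eigenvalues.

**Corollary 4.** Let $L$ be continuous, $e^{tA}$-invariant, and smooth near $\theta$. Put $r=\dim\big(\nabla^2L(\theta)V_+\big)$. Then $r\le\dim V_-$, and the Hessian has at least $\dim V_+-r$ zero eigenvalues, $r$ positive eigenvalues and $r$ negative eigenvalues. In particular, if $\nabla^2L(\theta)\succeq0$, its kernel contains $V_+$.

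For example, take the symmetry $(U,V)\mapsto(UP^{-1},PV)$ at $U=0$, with $V\in\mathbb R^{h\times n}$ of rank $h<n$. This is the usual initialization of a low-rank adapter. At a critical point, the characteristic directions account for $h^2$ zero eigenvalues. Corollary 4 shows that the point is either a strict saddle or has at least $hn$ of them.

## 6. Discrete Consequences: Beyond the Fixed-Point Set

A discrete symmetry can constrain the derivatives at $\theta$ without fixing $\theta$.

**Corollary 5.** In the setting of Corollary 4, let $\sigma$ be a linear symmetry of $L$ with $\sigma\bar\theta=\bar\theta$ and $\sigma V_0=V_0$. Then, for every $k$ and all $v_1,\dots,v_k\in V_0$,
$$D^kL(\theta)[\sigma v_1,\dots,\sigma v_k]=D^kL(\theta)[v_1,\dots,v_k].$$

For smooth models, Theorem 3 finds all constraints of this kind. Let $\Gamma$ be generated by $(u,a,w)\mapsto(e^tu,e^{-t}a,w)$ and the mirror $(u,a,w)\mapsto(-u,a,-w)$, with an invariant scalar output. The point $\theta=(1,0,0)$ has trivial stabilizer, and the first-order identity gives only $\partial_uL(\theta)=0$. Here $\bar\theta=0$, $m(1)=2$, and $\mathcal F^2(0)$ is spanned by $1$ and $w^2$. Hence $\nabla L(\theta)=0$ for every smooth invariant $L$.

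## 7. Discussion

**From necessary conditions to a characterization.** For reductive groups, the constraints on a jet have three sources: motion along an orbit, the stabilizer, and passage to a limit orbit. Any further structure in the derivatives at a point must come from information beyond the group, such as the architecture or the data. Arjevani (2026) studies Hessian structure of this further kind.

**The role of smoothness.** Smooth and nonsmooth models with the same symmetry obey different identities, even at a point where both are smooth. For one neuron at $(u,0)$, Theorem 2 forces $\partial_a\nabla_u^2f=0$ in the smooth class. The continuous invariant $a|u|$, with $u\in\mathbb R^2$, violates this.

**Limitations and future directions.**

- **Non-reductive transformations.** For general $(H,G)$, including shears and translations, we prove only the local converse at regular points.
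- **Larger groups for nonsmooth models.** Theorem 4 covers scalings. Adding permutations or general linear groups at non-closed orbits remains open.

## Appendix A. Proofs of the Theoretical Results

We begin with two lemmas that determine a jet from partial information.

**Lemma 1.** Let $f_1,f_2$ be smooth near $\theta$ and satisfy (I) for a linear space of pairs $(X,Y)$. Let $N$ be a complement of the subspace $\{X(\theta)\}$. If $f_1=f_2$ on $\theta+N$ near $\theta$, then $j^k_\theta f_1=j^k_\theta f_2$.

*Proof.* Suppose not, and let $R(v)$ be the lowest nonzero homogeneous term in the expansion of $(f_1-f_2)(\theta+v)$. It vanishes on $N$, and its degree $j$ satisfies $1\le j\le k$. Subtract the two instances of (I). Since $Y(f_1)-Y(f_2)=O(|v|^j)$, the terms of degree $j-1$ give $DR(v)X(\theta)=0$. So $R$ is constant along $\{X(\theta)\}$ and zero on $N$. Hence $R=0$, a contradiction. ∎

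**Lemma 2.** Let $(A,B)$ be a contraction at $\theta$ with $\bar\theta\ne\theta$, and put $m=m(k)$. Let $R$ be defined on an $e^{tA}$-invariant set containing $\theta$, with $R(e^{tA}x)=e^{tB}R(x)$. If $R(x)=O(|x-\bar\theta|^{m+1})$ near $\bar\theta$, then $R(x)=o(|x-\theta|^k)$ near $\theta$.

*Proof.* If $t\ge0$ and $|x-\theta|\le e^{-t(\alpha+\beta)}$, then
$$|e^{-tA}x-\bar\theta|\le e^{-t\alpha}|\theta|+e^{t\beta}|x-\theta|\le(1+|\theta|)e^{-t\alpha}.$$
For large $t$ it follows that
$$|R(x)|=|e^{tB}R(e^{-tA}x)|\le Ce^{t(\lambda_{\max}(B)-(m+1)\alpha)}.$$
This is $o(e^{-tk(\alpha+\beta)})$, because $(m+1)\alpha>k(\alpha+\beta)+\lambda_{\max}(B)$. ∎

### A.1 Proof of Theorem 1

**All orders.** As in Yang and Ziyin, differentiating (1) gives
$$Df(H)\,D_xH=D_yG\,Df,\qquad Df(H)\,D_\lambda H=D_\lambda G.$$
Hence $Df\,X=Y\circ f$ on $U\cap f^{-1}(U')$ for every generator. This relation is preserved by linear combinations and brackets, so it holds throughout $\mathfrak z$. Taylor expansion gives (I). The chain rule gives $DL\,X=(D\ell\,Y)\circ f$, and Leibniz's rule gives (2).

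**Local converse.** The pairs $(X,Y)$ span an involutive distribution of constant rank near $(\theta,y)$, which is integrable by the Frobenius theorem. Let $N$ be a complement of $\{X(\theta)\}$. By the equality of ranks, the distribution at $(\theta,y)$ projects isomorphically onto $\{X(\theta)\}$. The union of the local leaves through the graph of $P|_{\theta+N}$ is therefore a $d$-manifold whose tangent space at $(\theta,y)$ projects isomorphically onto $\mathbb R^d$. Locally it is the graph of a smooth $f$, with $Df\,X=Y\circ f$ and $f=P$ on $\theta+N$. Lemma 1 gives $j^k_\theta f=P$.

It remains to verify (1). Fix a small $\lambda$, and put $H_t=H(\cdot,t\lambda)$ and $G_t=G(\cdot,t\lambda)$ for $t\in[0,1]$. Then $\partial_tH_t=DH_t\,X_t$ and $\partial_tG_t=DG_t\,Y_t$ with $(X_t,Y_t)\in\mathfrak z$. For $x$ near $\theta$, use local inverses to define $x_t=H_t^{-1}(H_1(x))$. Then $\dot x_t=-X_t(x_t)$, so $y_t=f(x_t)$ satisfies $\dot y_t=-Y_t(y_t)$. Hence $G_t(y_t)$ is constant. Comparing $t=0$ with $t=1$ gives (1). ∎

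### A.2 Proof of Theorem 2

**Smooth models.** Since $e^{tA}$ fixes $\bar\theta$, the polynomial $P=j^{m(k)}_{\bar\theta}f$ is equivariant under $(e^{tA},e^{tB})$. Lemma 2, applied to $f-P$, gives (II). Thus
$$T=\sum_{j\ge0}\frac1{j!}\big\langle\xi,D^{k+j}P(\bar\theta)[v_1,\dots,v_k,(\theta-\bar\theta)^j]\big\rangle.$$
By equivariance, $\langle\xi,D^{k+j}P(\bar\theta)\rangle$ vanishes on a tuple of eigenvectors of $A$ unless their eigenvalues sum to $b$. The vector $\theta-\bar\theta$ is a sum of eigenvectors with eigenvalues in $E$, which proves the second claim.

**Nonsmooth models.** Choose coordinates in which $A$ is diagonal. By multilinearity, we may assume that the $v_i$ are coordinate vectors. Split $x=(x_+,x_0,x_-)$ by the sign of the eigenvalue, so that $\theta_-=0$, and put $\varphi=\langle\xi,f\rangle$. Equivariance and continuity give
$$e^{-tb}\varphi(x_+,x_0,e^{tA}x_-)=\varphi(e^{-tA}x_+,x_0,x_-)\longrightarrow\varphi(0,x_0,x_-)\qquad(t\to\infty).$$
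Fix $(x_+,x_0)$ near $(\theta_+,\theta_0)$ and any $x_-$. For a multi-index $\tau$ in the variables $x_-$, let $a(\tau)$ be the sum of the corresponding eigenvalues, with multiplicity. For large enough $n\ge k$, Taylor's theorem shows that the left side equals
$$\sum_{|\tau|\le n}e^{t(a(\tau)-b)}\frac{x_-^\tau}{\tau!}\,\partial^\tau\varphi(x_+,x_0,0)+o(1).$$
Group the terms by exponent. Convergence forces the coefficient of each positive exponent to vanish, and the coefficient of exponent zero to equal $\varphi(0,x_0,x_-)$.

These coefficients are polynomials in the arbitrary vector $x_-$. Hence $\partial^\tau\varphi(x_+,x_0,0)$ vanishes if $a(\tau)>b$, and is independent of $x_+$ if $a(\tau)=b$. Differentiating in $x_+$ and $x_0$ gives (II′). ∎

### A.3 Proof of Theorem 3

The main step is to extend a map from a normal slice to the whole space. In Lemmas 3–5, $\Gamma$ is any reductive group and $V$ is an invariant subspace of its ambient Euclidean space. We write $\mathbb B(z,r)$ for open balls in $V$.

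Put $\nu(x)=\inf_{\gamma\in\Gamma}|\gamma x|$. This function is invariant, and $\nu(tx)=t\nu(x)$ for $t\ge0$. Call $z$ **minimal** if $|z|=\nu(z)$. The closure of any orbit $\Gamma x$ contains a minimal vector of norm $\nu(x)$, namely a point closest to the origin.

**Lemma 3.** The function $\nu$ is continuous. For $Z\in\mathfrak p$ and $t\in[0,1]$,
$$|e^{tZ}x-x|^2\le|x|^2+|e^Zx|^2-2\nu(x)^2.\tag{4}$$

*Proof.* As an infimum of continuous functions, $\nu$ is upper semicontinuous. Let $x_j\to x$. By (F2), there are $k_j\in K$ and $h_j\in\exp\mathfrak t$ with $|h_jk_jx_j|\le\nu(x_j)+1/j$. Pass to a subsequence that realizes $\liminf\nu(x_j)$ and along which $k_j\to k_\infty$.

Use an orthonormal basis diagonalizing $\mathfrak t$, and fix $\epsilon>0$. For large $j$, each coordinate of $k_jx_j$ is in absolute value at least $1-\epsilon$ times that of $k_\infty x$. Hence
$$|h_jk_jx_j|\ge(1-\epsilon)|h_jk_\infty x|\ge(1-\epsilon)\nu(x),$$
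which proves lower semicontinuity.

Diagonalizing $Z$ shows that $|e^{tZ}x-x|\le|e^Zx-x|$. Expanding the square and using $\langle x,e^Zx\rangle=|e^{Z/2}x|^2\ge\nu(x)^2$ gives (4). ∎

Fix a minimal $z$ and put $S=\Gamma_z$. If $he^Z\in S$ with $h\in K$ and $Z\in\mathfrak p$, then (4) gives $e^Zz=z$. So $Zz=0$ and $hz=z$, and $S$ is reductive. It preserves $\mathfrak gz$ and is closed under transposition, so it preserves the orthogonal complement $N$ of $\mathfrak gz$ in $V$.

Let $\Gamma\times_SN$ be the manifold of classes $[\gamma,n]=[\gamma s^{-1},sn]$, $s\in S$. Define the equivariant map $\Phi[\gamma,n]=\gamma(z+n)$, and put $o=[1,0]$. The next lemma is a form of the real slice theorem (Luna, 1975; Heinzner and Schwarz, 2007). We prove the version we need directly.

**Lemma 4.** The map $\Phi$ restricts to a diffeomorphism from an invariant open neighborhood $\mathcal E$ of $o$ onto an open set $\Omega$. For some $\delta'>0$, the closure of $\Gamma\,\mathbb B(z,\delta')$ lies in $\Omega$.

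*Proof.* By Lemma 3, for every $r>0$ there is $\delta(r)\in(0,r)$ such that, for $Z\in\mathfrak p$,
$$|x-z|<\delta(r),\quad|e^Zx|<|z|+2\delta(r)\quad\Longrightarrow\quad e^{tZ}x\in\mathbb B(z,r)\ \text{ for all }t\in[0,1].\tag{5}$$

The differential of $\Phi$ at $o$ is invertible, so $\Phi$ is a local diffeomorphism on an invariant open set $\mathcal E_1\ni o$. It is injective on the compact set $Ko$, and hence on $KO$ for some open neighborhood $O\subseteq\mathcal E_1$ of $o$. Choose $r$ with $\mathbb B(z,r)\subseteq\Phi(O)$, and put
$$\delta=\delta(r),\qquad O'=O\cap\Phi^{-1}(\mathbb B(z,\delta)),\qquad\mathcal E=\Gamma O',\qquad\Omega=\Phi(\mathcal E)=\Gamma\,\mathbb B(z,\delta).$$

To prove injectivity on $\mathcal E$, suppose $\Phi(he^Zu)=\Phi(u')$ with $u,u'\in O'$, $h\in K$ and $Z\in\mathfrak p$. Then $|e^Z\Phi(u)|<|z|+\delta$, so by (5) the path $e^{tZ}\Phi(u)$ stays in $\Phi(O)$. Both $e^{tZ}u$ and $(\Phi|_O)^{-1}(e^{tZ}\Phi(u))$ lift this path to $\mathcal E_1$, starting at $u$. Lifts under a local diffeomorphism are unique, so $e^Zu\in O$. Injectivity on $KO$ now gives $he^Zu=u'$.

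Finally, put $\delta'=\delta(\delta/2)$. Let $w=\lim h_je^{Z_j}x_j$ with $h_j\in K$, $Z_j\in\mathfrak p$ and $x_j\in\mathbb B(z,\delta')$. By continuity, $\nu(w)\le|z|+\delta'$. Since $\Omega$ and $\Gamma\,\mathbb B(z,\delta')$ are invariant, we may translate $w$ and the sequence so that $|w|<|z|+2\delta'$. Then (5) gives $e^{Z_j}x_j\in\mathbb B(z,\delta/2)$ for large $j$. Hence $w\in K\,\overline{\mathbb B(z,\delta/2)}\subseteq\Omega$. ∎

**Lemma 5.** Let $W$ be a finite-dimensional representation of $\Gamma$, let $Q:N\to W$ be smooth and $S$-equivariant, and let $\epsilon>0$. There is a smooth $\Gamma$-equivariant $F:V\to W$ that vanishes outside $\Gamma\,\mathbb B(z,\epsilon)$ and satisfies $F(z+n)=Q(n)$ for small $n\in N$.

*Proof.* Define a *cutoff* for $(\Gamma,V)$ to be a smooth invariant $\chi:V\to[0,1]$ that equals $1$ near $0$ and such that $\nu$ is bounded on $\{\chi\ne0\}$.

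*Step 1: the lemma holds if $(S,N)$ has a cutoff $\chi$.* Shrink $\epsilon$ so that $\epsilon\le\delta'$ and $[1,n]\in\mathcal E$ for $|n|<\epsilon$. After a dilation, $\chi$ vanishes outside $S\{n\in N:|n|<\epsilon\}$. The formula
$$[\gamma,n]\mapsto\chi(n)\,\gamma Q(n)$$
defines a smooth equivariant map on $\Gamma\times_SN$. Transport its restriction to $\mathcal E$ to a map $F$ on $\Omega$, using Lemma 4. This map vanishes outside $\Gamma\,\mathbb B(z,\epsilon)$, whose closure lies in $\Omega$. Its extension by zero is therefore smooth. If $Q$ is the scalar constant $1$, then $F\ge0$.

*Step 2: every pair $(\Gamma,V)$ has a cutoff.* We use induction on the dimension of $\Gamma$, and for equal dimension on the number of components. We may thus assume the claim for all proper reductive subgroups.

Split $V$ orthogonally into its fixed subspace and an invariant complement. A bump function on the first factor times a cutoff on the second is a cutoff on $V$. So we may assume that $V$ has no nonzero fixed vector. If $\nu\equiv0$, take $\chi=1$.

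Otherwise the minimal unit vectors form a nonempty compact set, and each has a proper stabilizer. By induction, Step 1 applies at each of them with $Q=1$. Take $\epsilon$ small enough that $1/2<\nu<2$ on the corresponding ball. A finite sum of the resulting functions is a smooth invariant $\psi\ge0$ that is positive at all minimal unit vectors and vanishes unless $1/2<\nu<2$. By continuity and invariance, $\psi>0$ on all of $\{\nu=1\}$. For $\nu(x)>0$, define
$$\chi(x)=\int_1^\infty\psi(tx)\,dt\Big/\int_0^\infty\psi(tx)\,dt.$$
The denominator is positive. Locally in $x$, both integrands are supported in a fixed compact interval, so $\chi$ is smooth on $\{\nu>0\}$. It equals $1$ where $0<\nu<1/2$ and $0$ where $\nu\ge2$. The set $\{\nu<1/2\}$ is open, so putting $\chi=1$ on $\{\nu=0\}$ gives a cutoff. ∎

We now prove the three parts of the theorem.

**Closed orbits.** Differentiating the equivariance gives (I), and uniqueness of Taylor polynomials gives (III). So $\mathcal A^k(\theta)\subseteq\mathcal F^k(\theta)$.

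The map $P\mapsto\gamma P(\gamma^{-1}\,\cdot)$ carries both spaces at $\theta$ to the corresponding spaces at $\gamma\theta$. Since the orbit is closed, we may assume that $\theta=z$ is minimal. Let $P\in\mathcal F^k(z)$. By (III), $Q(n)=P(z+n)$ is $S$-equivariant on $N$. Lemma 5 gives a smooth equivariant $F$ on $\mathbb R^d$ that agrees with $P$ on $z+N$ near $z$. Both satisfy (I), so $j^k_zF=P$ by Lemma 1.

**Non-closed orbits.** The contraction exists by (F1), applied to $(\theta,0)\in\mathbb R^d\oplus\mathbb R^c$. By (II), $\mathcal A^k(\theta)$ is the image of $\mathcal A^{m(k)}(\bar\theta)$ under $j^k_\theta$. By part 1, $\mathcal A^{m(k)}(\bar\theta)=\mathcal F^{m(k)}(\bar\theta)$.

**Nonlinear parameter spaces.** One inclusion follows by restriction. For the other, let $f:\mathcal M\to\mathbb R^c$ be smooth and equivariant. If $\Gamma\theta$ is closed, put $\bar\theta=\theta$ and $m=k$. Otherwise take $\bar\theta$ and $m=m(k)$ from part 2. Let $z$ be a minimal vector in $\Gamma\bar\theta$, which lies in $\mathcal M$ because $\mathcal M$ is closed. Since $T_z\mathcal M\supseteq\mathfrak gz$, the $S$-invariant set $\mathcal M_1=\mathcal M\cap(z+N)$ is a manifold near $z$, by transversality.

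Restriction maps the polynomials $z+N\to\mathbb R^c$ of degree at most $m$ onto the $m$-jets at $z$ on $\mathcal M_1$, and it commutes with $S$. The space of these polynomials is $\bigoplus_{j\le m}\mathrm{Sym}^j(N^*)\otimes\mathbb R^c$. The group $S$ acts on it by a set of operators closed under adjoints, so the kernel of the restriction has an invariant complement. The jet of $f|_{\mathcal M_1}$ is fixed by $S$, and hence lifts to an $S$-equivariant polynomial. Extend this polynomial to $F$ by Lemma 5.

The map $R=F|_{\mathcal M}-f$ is equivariant and is $O(|x-z|^{m+1})$ on $\mathcal M_1$. By the inverse function theorem, each $x\in\mathcal M$ near $z$ equals $\gamma x_1$, with $\gamma$ near the identity, $x_1\in\mathcal M_1$ and $|x_1-z|=O(|x-z|)$. The estimate therefore holds on $\mathcal M$ near $z$, and by equivariance $R(x)=O(|x-\bar\theta|^{m+1})$ near $\bar\theta$. Using Lemma 2 if $\bar\theta\ne\theta$, we conclude that $F|_{\mathcal M}$ and $f$ have the same $k$-jet at $\theta$. ∎

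### A.4 Proof of Theorem 4

**Necessity.** Differentiating (3) gives $\mathcal L_\lambda f=0$ near $\theta$, and hence (I). Fix $\mu$, and consider the polyhedron
$$\mathcal D=\Big\{\sum_i\rho_iw_i:\ \rho\ge0,\ \rho_i\le\mu_i\text{ for }i\notin\Sigma\Big\}.$$
For $\lambda\in\mathbb R^p$, write $a_i=\langle w_i,\lambda\rangle$ and $b=\langle w_0,\lambda\rangle$. If $\langle\cdot,\lambda\rangle$ is bounded below on $\mathcal D$, then $a_i\ge0$ for $i\in\Sigma$. In that case $(\mathrm{diag}(a_i),b)$ is a contraction at $\theta$, and
$$\inf_{\mathcal D}\langle\cdot,\lambda\rangle=\sum_i\mu_i\min(a_i,0).$$

*Suppose (a) fails.* Then $w_0\notin\mathcal D$, and strict separation gives $\lambda$ with $b<\inf_{\mathcal D}\langle\cdot,\lambda\rangle$. By (II′), $\partial^\mu f(\theta)=0$.

*Suppose (a) holds and (b) fails.* Take $\rho\in\Pi_\mu$ and $j\in\operatorname{supp}\mu\setminus\mathcal C_\mu$, so that $\rho_j=0$. We claim that $-w_j$ is not in the closed polyhedral cone $\mathbb R_{\ge0}(\mathcal D-w_0)$.

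Otherwise $w_0-\epsilon w_j=\sum_i\rho'_iw_i$ for some $\epsilon>0$ and some $\rho'$ satisfying the inequalities that define $\mathcal D$. Since $\mu_j\ge1$, the vector $(1-s)\rho+s\rho'+s\epsilon e_j$ lies in $\Pi_\mu$ for small $s>0$. Its $j$-th entry is positive, contradicting $j\notin\mathcal C_\mu$.

Separating $-w_j$ from the cone gives $\lambda$ with $b=\inf_{\mathcal D}\langle\cdot,\lambda\rangle$ and $a_j>0$. By (II′), $\partial^\mu f(\theta)=0$.

*Suppose (a) and (b) hold and (c) fails.* Choose $\lambda$ with $a_i=0$ for $i\in\Sigma\cap\mathcal C_\mu$ and $b\ne\sum_i\mu_ia_i$. Applying $\partial^\mu$ to $\mathcal L_\lambda f=0$ gives
$$\Big(b-\sum_i\mu_ia_i\Big)\partial^\mu f(\theta)=\sum_{i\in\Sigma\setminus\mathcal C_\mu}a_i\theta_i\,\partial^{\mu+e_i}f(\theta).$$
For each $i$ on the right, $\Pi_{\mu+e_i}=\Pi_\mu$, so $\mu+e_i$ violates (b). The right side vanishes by the previous case, and hence $\partial^\mu f(\theta)=0$.

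**Sufficiency.** Write $P=\sum_\tau x^\tau P_\tau(x_\Sigma)$, where $\tau$ is supported outside $\Sigma$ and $\deg P_\tau\le k-|\tau|$. The operators $\mathcal L_\lambda$ preserve this decomposition, so each term satisfies (I). It suffices to realize one nonzero term.

Put $\Sigma'=\Sigma\cap\mathcal C_\tau$ and $n=k-|\tau|$. Every monomial $(x-\theta)^\mu$ occurring in $x^\tau P_\tau$ has $\mu$ allowed and $\Pi_\mu=\Pi_\tau$. Conditions (a)–(c) therefore give the following.

- $\Pi_\tau\ne\emptyset$ and $\mathcal C_\tau=\Sigma'\cup\operatorname{supp}\tau$.
- $P_\tau$ depends only on $x_{\Sigma'}$.
- There is $\eta\in\mathbb R^{\Sigma'}$ with $\sum_i\tau_iw_i+\sum_{i\in\Sigma'}\eta_iw_i=w_0$.

On the invariant open set $O=\{x:x_i/\theta_i>0\text{ for }i\in\Sigma'\}$, put $s_i=\log(x_i/\theta_i)$ for $i\in\Sigma'$, and write $P_\tau=e^{\eta\cdot s}h(s)$. Then
$$\mathcal L_\lambda(x^\tau P_\tau)=x^\tau e^{\eta\cdot s}\sum_{i\in\Sigma'}a_i\,\partial_{s_i}h,$$
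so (I) says that $\sum_ia_i\partial_{s_i}h=O(|s|^n)$. Let $Q=j^n_0h$. The polynomial $\sum_ia_i\partial_{s_i}Q$ has degree less than $n$ and is $O(|s|^n)$, so it is zero for every $\lambda$. Consequently
$$F(x)=x^\tau e^{\eta\cdot s}Q(s)$$
is smooth on $O$, satisfies (3) there, and has $k$-jet $x^\tau P_\tau$ at $\theta$.

It remains to make $F$ continuous on the whole space without changing it near $\theta$. By convexity, some $\rho\in\Pi_\tau$ has support exactly $\mathcal C_\tau$. For $C>0$, the function
$$\omega(x)=C\prod_{i\in\mathcal C_\tau}|x_i|^{\rho_i}$$
is continuous, satisfies (3), and vanishes on the boundary of $O$. Since $\rho_i\le\tau_i$ outside $\Sigma$, we can choose $C$ so that $|F|\le\omega$ near $\theta$. Define
$$f=\max\{-\omega,\min\{F,\omega\}\}\ \text{ on }O,\qquad f=0\ \text{ outside }O.$$
This function satisfies (3) because the output factor is positive. It is continuous because $|f|\le\omega$, and it equals $F$ near $\theta$. ∎

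### A.5 Proof of Corollary 1

Apply Theorem 4 with $k=1$ and $w_0=0$. Condition (I) gives the displayed equations, and $\mu=0$ is allowed.

Let $\mu$ be the indicator of an edge $e$. Up to positive scaling, $\Pi_\mu$ consists of the nonnegative flows that are supported on $\Sigma\cup\{e\}$ and conserved at hidden neurons. In an acyclic graph these decompose into input-output paths, so $e\in\mathcal C_\mu$ exactly when $e$ is live. Condition (a) always holds. Condition (c) holds for live edges, because the vectors $w_i$ along an input-output path sum to zero. ∎

### A.6 Proof of Corollary 2

By Theorem 2(1), $\partial_iL(\theta)=0$ for $i\le n$, and $\partial_{n+1}L(\theta)=0$ unless $s=\sum_in_ia_i$ with integers $n_i\ge0$. If such integers exist, the invariant $x_{n+1}\prod_ix_i^{n_i}$ has nonzero gradient at $\theta$. ∎

### A.7 Proof of Corollary 3

Apply Theorem 4 with $w_1=\dots=w_d=1$ and $w_0=q$. Since $\Sigma\ne\emptyset$ and $q>0$, every $\Pi_\mu$ contains a vector with support $\Sigma\cup\operatorname{supp}\mu$. Hence every $\mu$ is allowed. The only constraints on the 2-jet are those in (I):
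$$\langle\nabla f(\theta),\theta\rangle=qy,\qquad\nabla^2f(\theta)\,\theta=(q-1)\nabla f(\theta).$$
Since $M=\ell''\nabla f\nabla f^\top+\ell'\nabla^2f$ and $\ell'\ne0$, the second constraint is equivalent, given the first, to $M\theta=h$ with $h=\kappa g$.

The first bound follows immediately. If $h\ne0$, it is attained by $|h|/|\theta|$ times a symmetric orthogonal matrix taking $\theta/|\theta|$ to $h/|h|$. If $h=0$, it is attained by $M=0$.

For $M\succeq0$ we have $|M\theta|^2\le\lambda_{\max}(M)\langle\theta,M\theta\rangle$, which gives the second bound. It is attained by $M=hh^\top/\langle h,\theta\rangle$. ∎

### A.8 Proof of Corollaries 4 and 5

Put $M=\nabla^2L(\theta)$. By (II′) with $b=0$, the Hessian form vanishes on $V_+\times(V_+\oplus V_0)$. Hence $MV_+\subseteq V_-$, and $r\le\dim V_-$. The space $V_+\cap\ker M$ has dimension $\dim V_+-r$. The Hessian form is nondegenerate on $\mathbb R^d/\ker M$ and vanishes on the $r$-dimensional image of $V_+$. Its positive and negative indices are therefore both at least $r$. This proves Corollary 4.

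For $v\in V_0$, invariance and continuity give
$$L(\theta+v)=\lim_{t\to\infty}L(e^{-tA}\theta+v)=L(\bar\theta+v).$$
Therefore $L(\theta+\sigma v)=L(\sigma(\bar\theta+v))=L(\theta+v)$. Differentiating at $v=0$ proves Corollary 5. ∎
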